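# DETECTION BEYOND THE ROOT-$n$ RATE IN PARTIALLY FUNCTIONAL LINEAR MODELS WITH GAUSSIAN PREDICTORS AND HETEROGENEOUS ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much power can be gained from heterogeneous errors in a large-scale partially functional linear model when it is unknown which subject has which error law. The predictors are Gaussian with known covariance. We fix a regular average error density $f$, with Fisher information $I(f)$. Each individual density differs from $f$ by a factor whose logarithm is $\Lambda$-Lipschitz and varies only on a fixed interval, where $1\le\Lambda\le n$. We test the global null against boundedly many nonzero coefficients among $N$, with $\log n\lesssim\log N=o(n)$. If $\Lambda\ll\max(n^{1/3},\log N)$, the detection boundary is $[2\log N/\{nI(f)\}]^{1/2}$, including the constant. If $\Lambda\gg\max(n^{1/3},\log N)$, the smallest boundary over the class has order $(\log N/\Lambda^3)^{1/2}$, which reaches $n^{-3/2}(\log N)^{1/2}$. One test attains both boundaries. It uses no knowledge of the error laws, and it keeps its level in finite samples for arbitrary errors independent of the predictors.

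*Key words and phrases:* Detection boundary, Fisher information, high dimensions, permutation mixture, phase transition.

## 1. Introduction

Functional linear regression explains a scalar response by integrals of random curves against unknown coefficient functions. With $p_n$ curves and $d_n$ scalar covariates per subject, the model is

$$Y_i=m_i+\epsilon_i,\qquad m_i=\sum_{j=1}^{p_n}\int_T X_{ij}(t)\beta_j(t)\,dt+Z_i^\top\gamma,\qquad i=1,\dots,n. \tag{1.1}$$

Hilgert, Mas and Verzelen (2013) study optimal testing for one curve, Kong et al. (2016) add many scalar covariates, and Xue and Yao (2021) treat many curves. Xue and Yao (2024) let both dimensions grow exponentially and allow every error its own distribution. As the likelihood is then unavailable, they build a maximum test from the least squares score. Their Theorems 3–4 give consistency when a coordinate of the population score exceeds a multiple of
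$$\rho_n(q_n+r_n)\big[\log\{n(p_ns_n+d_n)\}/n\big]^{1/2},$$
where $s_n$ is the truncation size and $\rho_n,q_n,r_n$ are sparsity parameters.

How much smaller can the signal be? Let the errors have densities $f_1,\dots,f_n$, with average $f$. A procedure that does not know their order sees errors with common marginal density $f$. It is natural to expect the same limit as for independent and identically distributed (i.i.d.) errors from $f$.

This comparison has a long history. Bickel and Klaassen (1986), Pfanzagl (1993) and Strasser (1996) examine the mixture efficiency bound for fixed families with incidental parameters. Han, Shetty and Shkrob (2026) and Compton and Schramm (2026) analyze normal errors with unknown variances through the scale mixture. The closest work is that of Han and Niles-Weed (2024) and Liang and Han (2026), who bound the divergence between a randomly ordered heterogeneous sample and its i.i.d. counterpart. Following Greenshtein and Ritov (2009), they also bound risk differences in compound decision problems. A divergence bound alone does not settle our question. We shall see that the i.i.d. boundary can remain correct when such a bound is far larger than $\log N$.

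Our main contribution is to locate the point at which the i.i.d. boundary fails, and to find the best rate beyond it. Under the assumptions summarized in the abstract, Theorem 5 places the transition at $\Lambda\asymp\max(n^{1/3},\log N)$. Above it, heterogeneous errors can permit polynomially smaller signals to be detected than i.i.d. errors do. This happens even when $f$ is standard normal and the errors satisfy the error conditions of Xue and Yao (2024). To our knowledge, both the transition and the rate are new.

There are three difficulties. First, the likelihood is a permanent, and we need its Fisher information when the $f_j$ are very different. We bound it by an inequality valid for every $n$ and all densities with finite information. Second, the exact constant requires a strong converse for dependent errors. Third, the extra information lies in pairs of residuals, and it must be extracted without knowing any $f_j$.

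Section 2 gives the information inequality. Section 3 gives a lower bound and two tests for a general hypothesis. Section 4 combines them into the detection boundary, and Section 5 contains examples. Conditions (C1)–(C3) are collected in Appendix A, and the proofs are in Appendix B.

## 2. Information in Heterogeneous Errors

For a density $q$, write $I(q)=\int|\nabla q|^2/q$. If the error laws are assigned to subjects by a uniform random permutation, the error vector has density

$$p(y)=\frac1{n!}\sum_{\sigma}\prod_{i=1}^n f_{\sigma(i)}(y_i). \tag{2.1}$$

A lower bound under (2.1) applies to the worst assignment for any test. It applies to every assignment for tests that treat the subjects symmetrically.

For $y$ with $f(y)>0$, let $j$ range over the labels with $f_j(y)>0$, and define

$$v(y)=\sum_j\frac{f_j(y)}{nf(y)}\left\{\frac{f_j'(y)}{f_j(y)}-\frac{f'(y)}{f(y)}\right\}^2,\qquad \ell(y)=\int\min_j\frac{f_j(z)}{f_j(y)}\,dz .$$

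Thus $v$ measures how much the individual scores disagree at $y$, and $\ell$ is a length over which no density falls far below its value at $y$. Put

$$\Gamma_n=\int v(y)\min\left\{nf(y),\frac{6}{\ell(y)}\right\}dy,\qquad \mathrm{KL}_n=\int p\log\frac{p}{f^{\otimes n}} .$$

Let $\mathcal E_n(f,\Lambda)$ be the class of arrays $(f_1,\dots,f_n)$ of mean-zero densities with average $f$, such that each $\log(f_j/f)$ is $\Lambda$-Lipschitz and is constant on either side of a fixed interval $[-a,a]$. Condition (C3) gives the details.

**Theorem 1.** *Suppose that every $f_j$ has finite Fisher information.*

1) *For every $n$, $\ nI(f)\le I(p)\le nI(f)+\Gamma_n$.*

2) *Under (C3), every array in $\mathcal E_n(f,\Lambda)$ with $\Lambda\ge1$ satisfies $\Gamma_n\le C\Lambda^3$ and $\mathrm{KL}_n\le C\Lambda$, where $C$ depends only on $f$ and $a$.*

If the assignment were known, the information would be $\sum_jI(f_j)=nI(f)+n\int vf$. Part 1) replaces the last term by $6\int v/\ell$, which has no factor $n$. Informally, part 2) says that each of about $\Lambda$ intervals of length $1/\Lambda$ contributes at most order $\Lambda^2$ to the Fisher information, but only a bounded amount to the divergence. These two bounds produce the two thresholds in Theorem 5.

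## 3. Inference on a General Hypothesis

As in Xue and Yao (2024), choose sets $\mathcal H_n$ of curves and $\mathcal K_n$ of scalar covariates, and consider

$$H_0:\ \beta_j=0\ \ (j\in\mathcal H_n),\qquad \gamma_l=0\ \ (l\in\mathcal K_n).$$

The tested variables are the covariates in $\mathcal K_n$ and the first $s_n$ basis scores of each curve in $\mathcal H_n$. Their number is $N$, and $L=\log N$. Subtract from each its conditional mean given all untested predictors, and scale it to unit variance. This gives $V_i=(V_{i1},\dots,V_{iN})^\top$, with covariance $\Sigma$.

We drop the subject index for linear functionals of one subject's predictors, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for their $L^2$ norm and inner product. Decompose $m=b+g$, where $b$ is the conditional mean of $m$ given the untested predictors. Under $H_0$ we have $g=0$. Define

$$\mu=E(Vm),\qquad t_n^*=\left\{\frac{2L}{nI(f)}\right\}^{1/2}.$$

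Apart from scaling and truncation, $\|\mu\|_\infty$ is the signal size in Theorem 4 of Xue and Yao (2024).

For the lower bound, fix any $b$ and any $t=t_n>0$. Let $P_l$ be the law of the data when $m=b+tV_l$ and the errors follow (2.1), so that $\|\mu\|_\infty=t$. Let $Q$ be the null law with $m=b$ and each $f_j$ replaced by $f_j*N(0,t^2)$.

**Theorem 2.** *Assume (C1), (C2.1) and (C2.2). Then $\sup_\phi\{\min_{l}P_l\phi-Q\phi\}\to0$, the supremum being over all tests, in each of the following cases.*

1) $nt^2I(f)+\min(t^2\Gamma_n,\mathrm{KL}_n)=o(L)$.

2) *(C2.3) holds, $\min(\Gamma_n/n,\mathrm{KL}_n/L)\to0$, and $t=(1-\eta)t_n^*$ for a fixed $\eta\in(0,1)$.*

The tests here may know $b$ and the unordered error laws. The proof also allows $l$ to be restricted to any $N^{1-o(1)}$ coordinates, such as the scalar covariates when there are that many.

Both of our tests use the self-normalized sum
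$$\mathsf S(D)=\Big|\sum_iD_i\Big|\Big/\Big(\sum_iD_i^2\Big)^{1/2},\qquad 0/0=0.$$

The first test transforms the residuals one at a time, in the spirit of Bickel (1982). Fix smooth compactly supported functions $\psi_1,\psi_2,\dots$ that are uniformly dense in $C_0(\mathbb R)$. Let $\hat b$ be a linear functional of the untested predictors, fitted on $o(n)$ randomly chosen subjects. Using the remaining subjects, the test $\phi_1$ rejects when

$$\max_{l\le N,\ k\le\lceil L\rceil}\mathsf S\big[\{V_{il}\psi_k(Y_i-\hat b_i)\}_i\big]>\{2\log(2N\lceil L\rceil/\alpha)\}^{1/2}.$$

**Theorem 3.** *Under (C1.1), $\phi_1$ has level at most $\alpha$ for every joint law of the errors. Assume also (C1.2), (C2.1), (C2.3), and $\|m-\hat b\|\to u_0<\infty$ in probability. Then its power tends to one if either*

1) *$u_0=0$ and $\|\mu\|_\infty\ge(1+\eta)t_n^*$ for a fixed $\eta>0$; or*

2) *$u_0>0$ and $\liminf\|\mu\|_\infty>0$.*

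The second test rests on the identity
$$E\Big|\sum_je^{\mathrm i\omega\epsilon_j}\Big|^2=n+n^2|\hat f(\omega)|^2-\sum_j|\hat f_j(\omega)|^2,$$
where hats on densities denote characteristic functions. Suppose that $f$ is smooth while the individual laws have fine structure. The negative term then shows that the errors are more evenly spaced than an i.i.d. sample. This suppression of fluctuations is familiar from stratified sampling and from hyperuniform point patterns (Torquato and Stillinger (2003)). A very small regression signal left in the residuals disturbs it. We measure the fine structure at scale $1/K$ by

$$\mathcal R_n(K)=\frac1n\sum_{j=1}^n\int_1^2|\hat f_j(Kx)|^2dx\ \le 1 .$$

Let $\mathcal N$ be a nonrandom finite list of triples $(b',g',K)$. Here $b'$ is a linear functional of the untested predictors, $g'$ is a linear functional independent of them, and $K>0$. Draw independent fair coins $\xi_i\in\{0,1\}$, and let $\kappa(x)=(1-x^2)e^{-x^2/2}$. For each triple, put $R_i^\pm=Y_i-b_i'\pm g_i'$ and

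$$D_i=\xi_i\sum_{j\ne i}(1-\xi_j)\big[\kappa\{K(R_i^+-R_j^-)\}-\kappa\{K(R_i^--R_j^-)\}\big]. \tag{3.1}$$

The test $\phi_2$ rejects when $\max_{\mathcal N}\mathsf S(D)>\{2\log(2|\mathcal N|/\alpha)\}^{1/2}$.

**Theorem 4.** *Under (C1.1), $\phi_2$ has level at most $\alpha$ for every joint law of the errors. Assume also (C2.1) and (C2.3). Then its power tends to one if $\mathcal N$ contains a triple with*
$$\|g-g'\|\le\|g\|/2,\qquad\|m-b'-g'\|\le1/K,\qquad K\le n,$$
*for which*
$$\frac{K^3\mathcal R_n(K)}{n}\to\infty,\qquad \frac{\mathcal R_n(K)^2\min(K,K^3\|g\|^2)}{\log(2|\mathcal N|)}\to\infty. \tag{3.2}$$

When $\mathcal R_n(K)$ is bounded below and $\|g\|\le1/K$, the quantity $K^3$ plays the role of the sample size.

## 4. The Detection Boundary

We now take the global hypothesis, in which all predictors are tested. Then $b=0$, and $V$ consists of the standardized scores and covariates. For a fixed integer $k_0\ge1$, the alternatives are $m=\theta^\top V$ with $\theta$ in

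$$\Theta_n(t)=\{\theta\in\mathbb R^N:\ \|\theta\|_0\le k_0,\ \|\theta\|_2\le1,\ \|\Sigma\theta\|_\infty\ge t\}.$$

Let $\phi^*$ reject when either $\phi_1$ or $\phi_2$ rejects at level $\alpha/2$. In $\phi_1$, take $\hat b=0$. In $\phi_2$, take $b'=0$, all powers of two $K\in[1,n]$, and all $g'=\theta'^\top V$ such that $\|\theta'\|_0\le k_0$ and the entries of $\theta'$ lie in $n^{-2}\mathbb Z\cap[-1,1]$. This test uses neither $f$ nor $\Lambda$, and it uses the design law only through the marginal variances.

The *minimal power* of a test at $t$ is the infimum of its power over $\Theta_n(t)$ and over all assignments of the given error laws. Call $t=t_n$ *undetectable* if every test with level $\alpha$ for all arrays satisfying (C2.1) has minimal power at most $\alpha+o(1)$.

**Theorem 5.** *Consider the global hypothesis. Assume (C1), (C3), $\log n=O(L)$ and $1\le\Lambda\le n$.*

1) *Suppose $\Lambda/\max(n^{1/3},L)\to0$, and fix $\eta\in(0,1)$. For every sequence of arrays in $\mathcal E_n(f,\Lambda)$, the size $(1-\eta)t_n^*$ is undetectable, and the minimal power of $\phi^*$ at $(1+\eta)t_n^*$ tends to one.*

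2) *Suppose $\Lambda/\max(n^{1/3},L)\to\infty$. For every sequence of arrays in $\mathcal E_n(f,\Lambda)$, each $t\ll(L/\Lambda^3)^{1/2}$ is undetectable. For some such sequence, the minimal power of $\phi^*$ tends to one at each $t\gg(L/\Lambda^3)^{1/2}$.*

Part 2) necessarily concerns the most favorable array, because every class contains the i.i.d. array. If $f$ is sub-Gaussian, all arrays in the class satisfy the error conditions of Xue and Yao (2024), as do the null arrays used in the lower bound. Their condition (A3.1) implies $L=o(n^{1/9})$, so in their range the transition is at $\Lambda\asymp n^{1/3}$.

In higher dimensions the boundary is discontinuous. Let $\Lambda=n^{x}$ and $L\asymp n^{y}$, with $1/3<x<1$ and $0<y<1$. The best boundary has order $n^{(y-3x)/2}$ for $y<x$, and $n^{(y-1)/2}$ for $y>x$. The whole gain disappears as $\log N$ passes $\Lambda$.

## 5. Examples

**Example 1 (normal errors).** Let $f_j$ be the $N(0,\sigma_j^2)$ density, with arbitrary $\sigma_j>0$. Since $f_j(z)\ge f_j(y)$ for $|z|\le|y|$, we have $\ell(y)\ge2|y|$. Put $e(y)=\sum_j\sigma_j^{-2}f_j(y)/\sum_jf_j(y)$. Differentiation gives $v(y)=-ye'(y)$, so $\Gamma_n\le6e(0)$. All the $f_j'(y)$ have the same sign, whence
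$$nI(f)\ge\frac{\sum_j\int f_j'^2}{nf(0)}=\frac{e(0)}{2\sqrt2}.$$
Thus $\Gamma_n\le17nI(f)$ and $I(p)\le18\,nI(f)$, for every $n$ and every variance profile. Under (C1), Theorem 2 shows that each $t\ll t_n^*$ is undetectable. Unequal normal variances therefore never beat the order of $t_n^*$.

**Example 2 (scaled chi-square errors).** Xue and Yao (2024) simulate centered chi-square errors with four degrees of freedom and subject-specific scales. Take instead $\epsilon_j=\sigma_j\zeta_j$, where the $\zeta_j$ are i.i.d. $\chi^2_\nu-\nu$ with $\nu<1/2$. Let $\pi$ be a density on $\mathbb R$, supported in $[1,2]$, with $I(\pi)<\infty$. Draw $\sigma_j$ independently from $\pi$ restricted to the $j$th of $n$ equiprobable intervals.

The average density $f$ does not depend on $n$. To see that $I(f)<\infty$, use a squared smooth cutoff to split the law of $\zeta_j$ into a part with finite information and a part supported in $[-\nu,-\nu/2]$. Condition on the scale in the first part and on $\zeta_j$ in the second, and use the convexity of $I$.

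At least half of the intervals have length at most $2/n$. Over such an interval, for $0<\omega\le n$, the argument of $e^{-\mathrm i\nu\sigma\omega}(1-2\mathrm i\sigma\omega)^{-\nu/2}$ changes by at most one. Hence $\mathcal R_n(K)\ge cn^{-\nu}$ for $K\in(n/4,n/2]$. Under (C1) and $\log n\lesssim L\ll n^{1-2\nu}$, Theorem 4 shows that $\phi^*$ has minimal power tending to one whenever
$$t\gg n^{\nu-3/2}L^{1/2}.$$
If the scales are instead i.i.d. from $\pi$, Theorems 2–3 give the boundary $t_n^*$. We do not claim that the cutoff $\nu=1/2$ is sharp.

**Example 3 (untruncated functional alternatives).** Take the array of Theorem 5, part 2), with $\max\{n^{1/3},\log(p_n+d_n)\}\ll\Lambda\le n$. Assume (C1.1) and that $E\|X_{ij}\|_{L^2}^2$ is uniformly bounded. Suppose that at most $k_0$ of the $\beta_j$ and $\gamma_l$ are nonzero, that $|\gamma_l|\le1$, and that each $\beta_j$ lies in a fixed Sobolev ellipsoid of order $\delta>1$.

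The ellipsoid has metric entropy $O(r^{-1/\delta})$ at radius $r$. So these regression functions have a net of radius $\Lambda^{-3\delta/(2\delta+1)}$ and log-cardinality $O\{\log(p_n+d_n)+\Lambda^{3/(2\delta+1)}\}$. With this net, Theorem 4 gives a consistent global test whenever
$$\|m\|\gg\{\log(p_n+d_n)/\Lambda^3\}^{1/2}+\Lambda^{-3\delta/(2\delta+1)} .$$
For $\Lambda=n$ the right side is $o(1/n)$. No condition on eigenvalue decay is needed beyond summability.

## Appendix

## A. Conditions

**Condition C1.**

(C1.1) The predictors of the $n$ subjects are i.i.d., centered and jointly Gaussian, with known covariance. They are independent of the errors.

(C1.2) The residuals defining $V$ are nondegenerate, $\lambda_{\max}(\Sigma)\le c_0$ for a constant $c_0$, $L\to\infty$, and $L=o(n)$.

A known Gaussian design strengthens the lower bounds. For the upper bounds, it is more restrictive than the design assumptions of Xue and Yao (2024).

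**Condition C2.**

(C2.1) Given the assignment, the errors are independent, with mean zero, finite variances and densities $f_1,\dots,f_n$, which may depend on $n$.

(C2.2) Each $f_j$ is absolutely continuous, with $I(f_j)<\infty$.

(C2.3) The average $f=n^{-1}\sum_jf_j$ does not depend on $n$, and is absolutely continuous with $I(f)<\infty$.

**Condition C3.** The fixed density $f$ has mean zero, finite variance and finite Fisher information. It is positive and continuously differentiable on $[-a,a]$ for a fixed $a>0$. The class $\mathcal E_n(f,\Lambda)$ consists of the arrays satisfying (C2), with average $f$, of the form $f_j=r_jf$. Here $\log r_j$ is $\Lambda$-Lipschitz on $\mathbb R$ and constant on each of $(-\infty,-a]$ and $[a,\infty)$.

## B. Auxiliary Lemmas and Proofs

The positive constants $c$ and $C$ do not depend on $n$, $\Lambda$ or $K$.

### B.1. Proof of Theorem 1

*Part 1).* Let $J$ be the label assigned to subject 1, and put $d_j=f_j'/f_j-f'/f$. Under (2.1),
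$$\partial_1\log p(\epsilon)=\frac{f'}{f}(\epsilon_1)+E\{d_J(\epsilon_1)\mid\epsilon\},\qquad E\{d_J(\epsilon_1)\mid\epsilon_1\}=0 .$$
By orthogonality and exchangeability,
$$I(p)-nI(f)=n\int f(y)\,G(y)\,dy,\qquad G(y)=E\big[E\{d_J(y)\mid\epsilon\}^2\,\big|\,\epsilon_1=y\big].$$
Clearly $0\le G\le v$. It remains to prove $G\le6v/(nf\ell)$.

Condition on $\epsilon_1=y$, where $f(y)>0$, and suppress $y$ in $d_j$, $v$ and $\ell$. Continuity gives $\ell>0$. Put
$$q(z)=\ell^{-1}\min_j\frac{f_j(z)}{f_j(y)},\qquad\pi_j=\ell f_j(y),\qquad\Pi=\sum_j\pi_j=nf(y)\ell .$$
Then $q$ is a density, $f_j\ge\pi_jq$, and $P(J=j)=\pi_j/\Pi$. As in the splitting construction of Nummelin (1978), write $f_j=\pi_jq+(1-\pi_j)f_j^*$. Mark each label $j\ne J$ independently with probability $\pi_j$. Draw its error from $q$ if it is marked, and from $f_j^*$ otherwise.

Let $S$ consist of $J$ and the marked labels. Given $(S,J)$, the vector $(\epsilon_2,\dots,\epsilon_n)$ is a random ordering of $|S|-1$ draws from $q$ and one draw from each $f_j^*$ with $j\notin S$. This law does not depend on $J$. Jensen's inequality therefore gives $G(y)\le E\{E(d_J\mid S)^2\}$.

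Let $S_0$ contain each of the $n$ labels independently with probability $\pi_j$. For $j\in A$,
$$P(J=j,S=A)=\frac{\pi_j}{\Pi}\prod_{k\in A\setminus\{j\}}\pi_k\prod_{k\notin A}(1-\pi_k)=\frac{P(S_0=A)}{\Pi}.$$
So $J$ is uniform on $S$ given $S$. With $T=\sum_{j\in S_0}d_j$, it follows that
$$G(y)\le\Pi^{-1}E(T^2/|S_0|).$$

We have $ET=\sum_j\pi_jd_j=0$ and $ET^2\le\sum_j\pi_jd_j^2=\Pi v$. Hence the event $|S_0|\ge\Pi/2$ contributes at most $2v$ to $E(T^2/|S_0|)$. On its complement, use $T^2/|S_0|\le\sum_{j\in S_0}d_j^2$. That contribution is at most
$$\sum_j\pi_jd_j^2\,P(|S_0|<\Pi/2\mid j\in S_0)\le\Pi v\,P(|S_0|<\Pi/2)\le4v,$$
by Chebyshev's inequality. Thus $G(y)\le6v/\Pi$, as required.

*Part 2), bound on $\Gamma_n$.* Since $d_j=(\log r_j)'$, we have $v\le\Lambda^2$, and $v=0$ outside $[-a,a]$. For $|y|\le a$,
$$\ell(y)\ge\int_{-a}^ae^{-\Lambda|z-y|}\frac{f(z)}{f(y)}\,dz\ge\frac c\Lambda .$$
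This gives $\Gamma_n\le C\Lambda^3$. Because $f_j(y)\ell(y)\le1$, it also gives $r_j\le C\Lambda$ everywhere.

*Part 2), bound on $\mathrm{KL}_n$.* Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of the matrix $(n^{-1}\int f_jf_k/f)_{j,k}$. Han and Niles-Weed (2024, Section 1.2) show that
$$1+\chi^2(p\,\|\,f^{\otimes n})\le\prod_{k\ge2}(1-\lambda_k)^{-1}.$$
Hence $\mathrm{KL}_n\le-\sum_{k\ge2}\log(1-\lambda_k)$. As in Liang and Han (2026), we bound all the gaps $1-\lambda_k$.

The trace is $n^{-1}\sum_j\int r_jf_j\le C\Lambda$. The nonzero $\lambda_k$ are also the nonzero eigenvalues of the form $n^{-1}\sum_j(\int hf_j)^2$ on $L^2(f)$. This form equals $\int h^2f-\mathcal Q(h)$, where $\mathcal Q(h)=n^{-1}\sum_j\operatorname{var}_{f_j}(h)$.

Divide $[-a,a]$ into $M=\lceil\Lambda\rceil$ equal cells $B_1,\dots,B_M$, and let $B_0,B_{M+1}$ be the two half-lines. All cells have $f$-mass at least $c/M$, and the inner cells have mass at most $C/M$. Let $h_s$ be the $f$-average of $h$ on $B_s$.

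On $B_s\cup B_{s+1}$, each $\log r_j$ varies by at most $4a$. So the minima of the $r_j$ over this set have average at least $e^{-4a}$. Each point lies in at most two such sets, and therefore
$$\begin{aligned}\mathcal Q(h)&\ge\frac{e^{-4a}}2\sum_{s=0}^M\min_{x\in\mathbb R}\int_{B_s\cup B_{s+1}}(h-x)^2f\\&\ge c\sum_{s=0}^{M+1}\int_{B_s}(h-h_s)^2f+\frac cM\sum_{s=0}^M(h_{s+1}-h_s)^2 .\end{aligned}$$

For $2\le k\le M$, impose $h_s=0$ at $k$ indices that include $0$ and $M+1$ and have gaps at most $CM/k$. The Cauchy–Schwarz inequality within each gap gives $\sum_sh_s^2\le C(M/k)^2\sum_s(h_{s+1}-h_s)^2$. Hence
$$\int h^2f\le C(M/k)^2\mathcal Q(h).$$
For $k=1$, impose $h_0=0$. Then $\max_sh_s^2\le(M+1)\sum_s(h_{s+1}-h_s)^2$, and the same bound follows.

By the min–max principle, $1-\lambda_{k+1}\ge c\min(k/M,1)^2$ for all $k\ge1$. Consequently,
$$\mathrm{KL}_n\le\sum_{k\le M}\{C+2\log(M/k)\}+C\sum_k\lambda_k\le C\Lambda.\qquad\square$$

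### B.2. Two lemmas on self-normalized sums

The first lemma is classical (Efron (1969)). It follows by conditioning on the $|D_i|$ and applying Hoeffding's inequality.

**Lemma 1.** *If the $D_i$ are conditionally independent and symmetric given some $\sigma$-field, then $P\{\mathsf S(D)>x\}\le2e^{-x^2/2}$.*

**Lemma 2.** *Assume (C2.1) and (C2.3). Let $(W_i,U_i)$ be i.i.d. centered normal pairs, independent of the errors, with $EW_i^2=1$, $EW_iU_i=\mu_n$, $EU_i^2\to u_0^2$ and $n\mu_n^2\to\infty$. Let $\mathsf S_k$ be the self-normalized sum of $W_i\psi_k(\epsilon_i+U_i)$ over a fixed set of $n-o(n)$ subjects. Then for some fixed $k$ and $c>0$,*
$$P(\mathsf S_k^2>cn\mu_n^2)\to1 .$$
*If $u_0=0$, any $c<I(f)$ is possible.*

*Proof.* Condition on the assignment. Write $D_i$ for the summands and $f_0=f*N(0,u_0^2)$. Stein's identity gives $ED_i=\mu_nE\psi_k'(\epsilon_i+U_i)$, and $ED_i^4$ is bounded. By Chebyshev's inequality,
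$$\frac{\sum_iD_i}{n\mu_n}\to\int\psi_k'f_0=-\int\psi_kf_0'$$
in probability. Also $n^{-1}\sum_iD_i^2\le\|\psi_k\|_\infty^2+o_P(1)$. If $u_0=0$, this last average converges in probability to $\int\psi_k^2f$. The $\psi_k$ are dense in $L^2(f_0)$, so we may choose $\psi_k$ arbitrarily close to $f_0'/f_0$. Both claims follow. $\square$

### B.3. Proof of Theorem 2

*Step 1: reduction to one likelihood ratio.* We use a truncated second moment, as is usual in sparse detection (Ingster, Tsybakov and Verzelen (2010)). Put $\tilde Y=(Y_i-b_i)_i$, $V_{\cdot l}=(V_{il})_i$ and $p_t=p*N(0,t^2I_n)$. Then
$$\mathcal L_l=\frac{dP_l}{dQ}=\frac{p(\tilde Y-tV_{\cdot l})}{p_t(\tilde Y)} .$$
Let $\iota$ have the law of $\log\mathcal L_l$ under $P_l$, which does not depend on $l$. Set $\bar{\mathcal L}_l=\mathcal L_l1(\mathcal L_l\le e^x)$.

Under $Q$, the vector $\tilde Y$ is independent of the predictors. Given $\tilde Y$, each $\bar{\mathcal L}_l$ is the same function of the standard normal vector $V_{\cdot l}$. Its mean is at most one and its variance is at most $e^x$. The Hermite expansion gives
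$$\operatorname{cov}(\bar{\mathcal L}_l,\bar{\mathcal L}_{l'}\mid\tilde Y)=\sum_{k\ge1}a_k\Sigma_{ll'}^k,\qquad a_k\ge0,\quad\sum_ka_k\le e^x .$$
We have $\sum_{l,l'}\Sigma_{ll'}\le c_0N$, and $\sum_{l,l'}|\Sigma_{ll'}|^k\le\operatorname{tr}\Sigma^2\le c_0N$ for $k\ge2$. So $N^{-1}\sum_l\bar{\mathcal L}_l$ has conditional variance at most $c_0e^{x-L}$. For every test,
$$N^{-1}\sum_lP_l\phi-Q\phi\le P(\iota>x)+(c_0e^{x-L})^{1/2}. \tag{B.1}$$

*Step 2: the mean of $\iota$.* Let $\mathsf h$ denote differential entropy, so that $E\iota=\mathsf h(p_t)-\mathsf h(p)$. De Bruijn's identity and the decrease of Fisher information under convolution (Stam (1959); Barron (1986)) give
$$\mathsf h\{q*N(0,t^2I)\}-\mathsf h(q)\le t^2I(q)/2$$
for any density $q$ with finite second moment and finite information. Taking $q=p$ and using Theorem 1 yields $E\iota\le t^2\{nI(f)+\Gamma_n\}/2$.

Alternatively, $\mathsf h(p)=n\mathsf h(f)-\mathrm{KL}_n$, and $\mathsf h(p_t)\le n\mathsf h\{f*N(0,t^2)\}$ by subadditivity. Taking $q=f$ yields $E\iota\le nt^2I(f)/2+\mathrm{KL}_n$. Finally, $P(\iota<-z)\le e^{-z}$, so $E\iota^-\le1$. Thus
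$$E\iota^+\le nt^2I(f)/2+\min(t^2\Gamma_n/2,\mathrm{KL}_n)+1. \tag{B.2}$$
Case 1) follows from (B.1) with $x=L/2$ and Markov's inequality.

*Step 3: the strong converse.* In case 2), put $x_n=nt^2I(f)/2=(1-\eta)^2L$. By (B.2), $E\iota^+\le\{1+o(1)\}x_n$.

Fix $\varepsilon\in(0,1/2)$, and apply the two lemmas with $W_i=V_{il}$ and $U_i=tV_{il}$. They give an event $A$ with $P_l(A)\to1$ and $Q(A)\le2e^{-(1-\varepsilon)x_n}$. Hence
$$P\{\iota\le(1-2\varepsilon)x_n\}\le P_l(A^c)+e^{(1-2\varepsilon)x_n}Q(A)\to0 .$$
It follows that $E(1-\iota^+/x_n)^+\to0$. Together with the bound on the mean, this gives $E(\iota^+/x_n-1)^+\to0$. Now take $x=(1-\eta)L=x_n/(1-\eta)$ in (B.1). $\square$

### B.4. Proof of Theorem 3

Under $H_0$, condition on the pilot sample, all errors and all untested predictors. For each $l$, the remaining $V_{il}$ are independent and symmetric. Lemma 1 and a union bound give the level.

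For the power, choose $l$ with $|\mu_l|=\|\mu\|_\infty$, and condition on the assignment and the pilot sample. Since $V$ is independent of the untested predictors, $\langle V_l,m-\hat b\rangle=\mu_l$. Apply Lemma 2 with $W_i=V_{il}$ and $U_i=m_i-\hat b_i$. The squared critical value is $2L\{1+o(1)\}=o(n)$, and both claims follow. $\square$

### B.5. Proof of Theorem 4

*Level.* Fix a triple. Under $H_0$, condition on the coins, the errors, the untested predictors, and the $g_j'$ with $\xi_j=0$. For $\xi_i=1$, the quantity $D_i$ is then an odd function of $g_i'$ alone. Lemma 1 and a union bound apply.

*Mean under the alternative.* The test treats subjects symmetrically, so we may assume $\epsilon_i\sim f_i$. Take the triple in the statement, and put
$$t=\|g\|,\qquad\tau=\min(1,K^2t^2),\qquad U=m-b'-g' .$$
Then $R_i^-=\epsilon_i+U_i$ and $R_i^+=\epsilon_i+U_i+2g_i'$. Moreover,
$$\|U+2g'\|^2-\|U\|^2=4\langle g,g'\rangle\in[2t^2,6t^2].$$
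We shall use $\|f\|_\infty\le I(f)^{1/2}$ and $\int f'^2\le\|f\|_\infty I(f)$.

Let $h_{ij}$ be the square bracket in (3.1). For $W\sim N(0,1)$ we have $\kappa(x)=E(W^2e^{\mathrm iWx})$. So for $i\ne j$,
$$Eh_{ij}=-E\big\{W^2w(W)\hat f_i(KW)\overline{\hat f_j(KW)}\big\},$$
where
$$w(x)=e^{-K^2\|U\|^2x^2}\big(1-e^{-2K^2\langle g,g'\rangle x^2}\big).$$
Here $0\le w(x)\le\tau(1+3x^2)$ everywhere, and $w\ge c\tau$ on $[1,2]$. Plancherel's identity gives $\int x^2|\hat f(Kx)|^2dx\le CK^{-3}$. Therefore
$$\begin{aligned}E\sum_iD_i&=\frac14E\Big[W^2w(W)\Big\{\sum_j|\hat f_j(KW)|^2-n^2|\hat f(KW)|^2\Big\}\Big]\\&\ge\tau\{cn\mathcal R_n(K)-Cn^2K^{-3}\}.\end{aligned}$$
By the first condition in (3.2), for large $n$,
$$E\sum_iD_i\ge c\tau n\mathcal R_n(K). \tag{B.3}$$

*Second moments.* Put $\Delta_s(x)=\kappa\{K(x+s)\}-\kappa(Kx)$ and $\tau_s=\min(1,K^2s^2)$. Then
$$h_{ij}=\Delta_{2g_i'}(\epsilon_i-\epsilon_j+U_i-U_j),\qquad E\tau_{2g_i'}\le9\tau .$$
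We have $\|\Delta_s\|_\infty^2\le C\tau_s$ and $\int\Delta_s^2\le C\tau_s/K$. Since $\kappa$ is the derivative of $xe^{-x^2/2}$, the function $\Delta_s$ has an antiderivative with $L^1$ norm at most $C\tau_s^{1/2}K^{-2}$. Using the boundedness of $f$, integration by parts and Young's inequality, we obtain, uniformly in $x$,
$$\iint\Delta_s(y-z+x)^2f(y)f(z)\,dy\,dz\le\frac{C\tau_s}K, \tag{B.4}$$
$$\int\Big\{\int\Delta_s(y-z+x)f(z)\,dz\Big\}^2f(y)\,dy\le\frac{C\tau_s}{K^4}. \tag{B.5}$$
Bound (B.5) also holds with the inner integration over $y$ and the outer over $z$.

Let $O_i$ be the coin, error and predictors of subject $i$. Define $h_{ii}$ by placing an independent copy of $O_i$ in the second argument. Given $O_i$, the summands of $D_i$ are independent, so
$$ED_i^2\le\sum_jEh_{ij}^2+2E\Big\{\sum_jE(h_{ij}\mid O_i)\Big\}^2+2Eh_{ii}^2,$$
where the sums now include $j=i$.

The predictors are identically distributed and independent of the errors. Summing over a subject index therefore replaces its error density by $nf$. By (B.4), (B.5) and Jensen's inequality over the predictors,
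$$\sum_iED_i^2\le C\tau\left(\frac{n^2}K+\frac{n^3}{K^4}+n\right)\le\frac{C\tau n^2}K .$$
The last step uses $K\le n\le K^3$, which holds for large $n$.

The same argument, with the two arguments of $h$ interchanged, gives this bound for $\tilde D_j=(1-\xi_j)\sum_{i\ne j}\xi_ih_{ij}$. The quantity $\sum_kD_k-D_i-\tilde D_i$ does not involve $O_i$. The Efron–Stein inequality now gives
$$\operatorname{var}\Big(\sum_iD_i\Big)\le\sum_iE(D_i+\tilde D_i)^2\le\frac{C\tau n^2}K .$$

Divide the numerator and denominator of $\mathsf S(D)$ by $n(\tau/K)^{1/2}$. The denominator becomes $O_P(1)$. By (B.3), the numerator is at least $c\mathcal R_n(K)(K\tau)^{1/2}-O_P(1)$. The second condition in (3.2) completes the proof. $\square$

### B.6. Proof of Theorem 5

*Lower bounds.* The alternatives $P_l$ of Theorem 2 belong to $\Theta_n(t)$ for $t\le1$. In part 1), Theorem 1 gives $\min(\Gamma_n/n,\mathrm{KL}_n/L)\to0$, so case 2) of Theorem 2 applies. In part 2), $t^2\{nI(f)+\Gamma_n\}\le Ct^2\Lambda^3=o(L)$, so case 1) applies.

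*Upper bound in part 1).* Take any sequence of alternatives in $\Theta_n\{(1+\eta)t_n^*\}$. Along a subsequence, $\|m\|\to u_0\le c_0^{1/2}$. If $u_0=0$, use case 1) of Theorem 3. Otherwise use case 2), since $\|m\|^2=\theta^\top\mu\le k_0^{1/2}\|\mu\|_\infty$.

*The array for part 2).* Let $K\le n$ be large. Define
$$\varphi(y)=c_K(Ke^{-K|y|}-1)^+,\qquad z_j=\frac a4\Big(1+\frac jn\Big),$$
where $c_K\to1/2$ makes $\varphi$ a density. Its support is $|y|\le K^{-1}\log K\le a/4$. Put
$$\varphi_j(y)=\frac{\varphi(y-z_j)+\varphi(y+z_j)}2,\qquad\bar\varphi=\frac1n\sum_j\varphi_j .$$
A geometric sum gives $n^{-1}\sum_jKe^{-K|y-z_j|}\le C$. Hence $\bar\varphi\le C$ and $|\bar\varphi'|\le CK$. Also $|\varphi_j'|\le K(\varphi_j+1)$.

Choose a constant $\varrho>0$ such that $\varrho\bar\varphi\le f/2$, and set
$$f_j=f+\varrho(\varphi_j-\bar\varphi).$$
These are densities with average $f$. They have mean zero because the perturbations are even, and they equal $f$ outside $[-a,a]$. On $[-a,a]$,
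$$f_j\ge f/2+\varrho\varphi_j\ge c(1+\varphi_j),\qquad|f_j'|\le CK(1+\varphi_j).$$
So $\log(f_j/f)$ is $C_1K$-Lipschitz for a constant $C_1$, which we may take to exceed $\max(1,a)$. Let $K$ be the largest power of two not exceeding $\Lambda/C_1$. The array then belongs to $\mathcal E_n(f,\Lambda)$.

*Upper bound in part 2).* For $\omega\in[K,2K]$,
$$\frac1n\sum_j|\hat f_j(\omega)|^2\ge\frac1n\sum_j|\hat f_j(\omega)-\hat f(\omega)|^2=\varrho^2\hat\varphi(\omega)^2\operatorname{var}_j\{\cos(\omega z_j)\},$$
where $\operatorname{var}_j$ is the empirical variance over $j$. We have $\hat\varphi(Kx)\to(1+x^2)^{-1}$ uniformly. For $\omega\in[K,4K]$,
$$\Big|\frac1n\sum_je^{\mathrm i\omega z_j}\Big|\le\frac1{n\sin\{a\omega/(8n)\}}\le\frac CK .$$
Thus the empirical variance tends to $1/2$ uniformly on $[K,2K]$, and $\mathcal R_n(K)\ge c$.

Now let $t\gg(L/\Lambda^3)^{1/2}$ and $\theta\in\Theta_n(t)$. Then $\|g\|\ge\|\Sigma\theta\|_\infty\ge t\gg n^{-3/2}$. The list used by $\phi^*$ contains $g'$ with
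$$\|g-g'\|\le(c_0k_0)^{1/2}n^{-2}\le\min(\|g\|/2,1/K)$$
for large $n$, and $\log|\mathcal N|=O(L)$. Since $K\asymp\Lambda\gg\max(n^{1/3},L)$, both conditions in (3.2) hold along every such sequence of alternatives. Theorem 4 gives the conclusion. $\square$
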